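\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\title[Joint densities and the ergodic theorem for $U$-statistics]
{The growth of joint densities and the almost sure ergodic theorem for $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $U$-statistics of arbitrary order of a stationary ergodic sequence whose
$r$-dimensional distributions have, for every $r$, densities bounded by $K^{r^2}$ with
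respect to the powers of a probability measure. We prove almost sure convergence for
every bounded measurable kernel $h$, and more generally when
$|h|\exp(c\sqrt{\log K\,\log\log(e+|h|)})$ is integrable for the product measure, where
$c$ depends only on the order. Neither continuity nor mixing is assumed. Two examples
show that $K^{r^2}$ cannot be replaced by any bound $M_r$ with
$r^{-2}\log M_r\to\infty$, and that the moment condition is optimal up to the value of
$c$. We also characterize the stationary ergodic sequences for which $L^1$ convergence
holds for all bounded measurable kernels.
\end{abstract}
\maketitle

\section{Introduction}

Let $(X_i)_{i\geq1}$ be a stationary ergodic sequence with values in a measurable space
$S$ and marginal distribution $F$, and let $h\colon S^m\to\R$ be a measurable kernel, not
necessarily symmetric. The subject of this paper is the convergence
\begin{equation}\label{eq:goal}
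 U_n(h):=\frac1{\binom nm}\sum_{1\leq i_1<\dots<i_m\leq n}h(X_{i_1},\dots,X_{i_m})
 \longrightarrow\theta(h):=\int h\,dF^m .
\end{equation}
For i.i.d.\ data and integrable $h$, it holds almost surely by a theorem of Hoeffding
\cite{Hoe}. Aaronson et al.\ \cite{ABDGHW} found that it can fail for ergodic data even
if $h$ is bounded. They obtained almost sure convergence for bounded kernels which are
$F^m$-almost everywhere continuous, and for bounded measurable kernels if the sequence
is absolutely regular. Arcones \cite{Arc} treated unbounded kernels under absolute
regularity, and Denker and Gordin \cite{DG} treated kernels which are absolutely
convergent series of products. Convergence in probability was studied by Borovkova,
Burton and Dehling \cite{BBD}.

Dehling, Giraudo and Voln\'y \cite[Theorem 3.1]{DGV} showed that bounds on joint
densities can take the place of both continuity and mixing. For $m=2$, $S=\R^d$ and a
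uniformly integrable family $\{h(X_1,X_j)\}$, they proved \eqref{eq:goal} in $L^1$
under either of two assumptions:
\begin{enumerate}[label=(A.\arabic*)]
\item $h$ is symmetric and $F^2$-almost everywhere continuous;
\item $h$ is $F^2$-integrable, and $X_1$ and the pairs $(X_i,X_j)$, $i<j$, have
uniformly bounded Lebesgue densities.
\end{enumerate}
Giraudo \cite[Theorem 1.4]{Gir} extended the second case to all orders, to non-ergodic
sequences and to densities bounded in some $L^q$, $q>1$. The convergence obtained from
density bounds in these two papers is convergence in the mean.

We determine how fast the bounds on the joint densities may grow with the dimension if
the convergence is to be almost sure. Our assumption is that, for some probability
measure $\nu$ on $S$ and some $K>1$,
\begin{equation}\tag{D}\label{D}
 \PP\big((X_{i_1},\dots,X_{i_r})\in G\big)\leq K^{r^2}\nu^r(G)
 \quad\text{for all }r\geq1,\ i_1<\dots<i_r,\ G\subset S^r .
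\end{equation}
In Section~\ref{sec:as} we prove that \eqref{D} implies almost sure convergence in
\eqref{eq:goal} for kernels of every order, under a moment condition weaker than
$L(\log L)^\eps(\nu^m)$ for any $\eps>0$. For bounded kernels, $\nu$ may also be
Lebesgue measure on $\R^d$. Condition \eqref{D} holds for every ergodic Gaussian
sequence whose spectral measure is not singular. Many of these sequences are
deterministic, hence not absolutely regular.

Unlike (A.2), condition \eqref{D} involves all dimensions. The examples of
Section~\ref{sec:ex} show that there is a reason for this. If the $r$-dimensional
densities are only bounded by numbers $M_r>1$ with $r^{-2}\log M_r\to\infty$, almost
sure convergence can fail for a kernel with values in $\{0,1\}$. In particular, it does
not follow from (A.2). The examples also show that our moment condition is optimal up
to a constant in the exponent, so that a first moment does not suffice under \eqref{D}.
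Section~\ref{sec:L1} is a more elementary complement. It gives a necessary and
sufficient condition for $L^1$ convergence for all bounded kernels, and a corollary
which contains \cite[Theorem 3.1]{DGV}.

The factor $K^{n^2}$ is too large for exponential inequalities for $n$ independent
observations to be of use. Instead, we count complete bipartite graphs with about
$\sqrt{\log\log n}$ vertices in the sample. This relies on tools from combinatorics: the
grid norms and the sifting argument of Kelley and Meka \cite{KM} and Kelley, Lovett and
Meka \cite{KLM}, a decomposition in the style of Abboud et al.\ \cite{AFKLM}, and the cut
norm of Frieze and Kannan \cite{FK}. We prove the versions that we need.

\section{Almost sure convergence of $U$-statistics with measurable kernels}\label{sec:as}

All sets and functions in this paper are assumed to be measurable.

\begin{Theorem}\label{thm:main}
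For each $m\geq2$ there is a constant $c_m$ with the following property. Let
$(X_i)_{i\geq1}$ be a stationary ergodic sequence satisfying \eqref{D}, and let
$h\colon S^m\to\R$ be such that
\begin{equation}\label{eq:moment}
 \int|h|\exp\Big(c_m\sqrt{\log K\,\log\log(e+|h|)}\Big)\,d\nu^m<\infty .
\end{equation}
Then $U_n(h)\to\theta(h)$ almost surely and in $L^1$.
\end{Theorem}

\begin{Corollary}\label{cor:sigma}
Let $(X_i)_{i\geq1}$ be stationary and ergodic, and suppose that \eqref{D} holds with a
$\sigma$-finite measure $\nu$. Then $U_n(h)\to\theta(h)$ almost surely for every bounded
kernel $h$ of any order.
\end{Corollary}

\begin{Corollary}\label{cor:gauss}
Let $(X_i)_{i\geq1}$ be a stationary sequence of jointly Gaussian standard normal
variables whose spectral measure has no atoms and has a non-zero absolutely continuous
part. If $\int_{\R^m}|h(x)|^pe^{-|x_1|-\dots-|x_m|}dx<\infty$ for some $p>1$, then
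$U_n(h)\to\theta(h)$ almost surely.
\end{Corollary}

We call a kernel \emph{simple} if it is a linear combination of indicators of sets
$A_1\times\dots\times A_m$. As in \cite{DGV}, we start from such kernels. The following
fact is known, see \cite{Kif}.

\begin{Lemma}\label{lem:simple}
For every stationary ergodic sequence and every simple kernel $h$, we have
$U_n(h)\to\theta(h)$ almost surely.
\end{Lemma}

\begin{proof}
Let $\Sigma_l(n)=\sum_{i_1<\dots<i_l\leq n}\prod_{j\leq l}\ind{A_j}(X_{i_j})$ and
$\Sigma_0=1$. If $\Sigma_{l-1}(n)=\beta n^{l-1}+o(n^{l-1})$, then Birkhoff's theorem and
a summation by parts give
\[
 \Sigma_l(n)=\sum_{i\leq n}\Sigma_{l-1}(i-1)\ind{A_l}(X_i)
 =\beta\sum_{i\leq n}i^{l-1}\ind{A_l}(X_i)+o(n^l)=\frac{\beta F(A_l)}{l}n^l+o(n^l).
\]
By induction, $m!\,n^{-m}\Sigma_m(n)\to F(A_1)\cdots F(A_m)$.
\end{proof}

The passage to general kernels rests on a maximal inequality for the powers of the
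empirical measures
\[
 \mu_k=2^{-k}\sum_{i=1}^{2^k}\delta_{X_i}.
\]
We write $|G|=\nu^l(G)$ for $G\subset S^l$, and integrals in which no measure is shown
are taken with respect to a power of $\nu$. The symbol $\|\cdot\|_q$ denotes the norm of
$L^q(\PP)$.

\begin{Proposition}\label{prop:max}
For each $m\geq1$ there is an integer $a_m\geq1$, depending only on $m$, such that the
following holds. For every stationary sequence satisfying \eqref{D}, all integers
$q,L\geq2$ and all $G\subset S^m$,
\begin{equation}\label{eq:max}
 \Big\|\sup_{k\geq L^{a_m}}\mu_k^m(G)\Big\|_q\leq C\big(|G|+2^{-L}\big),
\end{equation}
where $C$ depends only on $m$, $q$ and $K$.
\end{Proposition}

\subsection{Two combinatorial lemmas}
Let $m\geq2$. A \emph{rectangle} is a set $A\times B$ with $A\subset S^{m-1}$ and
$B\subset S$. The cut norm of a bounded function $\psi$ on $S^m$ is
$\|\psi\|_\square=\sup_Q|\int_Q\psi|$, the supremum being over rectangles. Writing $u$
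and $v$ as integrals of indicators, we see that
\begin{equation}\label{eq:cut}
 \Big|\int\psi\,(u\otimes v)\Big|\leq\|\psi\|_\square
 \quad\text{for }u\colon S^{m-1}\to[0,1],\ v\colon S\to[0,1].
\end{equation}
With an integer $t\geq4$ we always associate the parameters
\[
 r=t^3,\qquad s=2t^5,\qquad N_t=2^{3t^6}.
\]
A triple $(H,R,\gamma)$ is \emph{$t$-spread} if $R$ is a rectangle with $|R|\geq1/N_t$,
$H\subset R$, $\gamma\geq2^{-t}$, and
\begin{equation}\label{eq:spread}
 |H\cap Q|\leq\gamma|R|^{1/s}|Q|^{1-1/s}\quad\text{for every rectangle }Q .
\end{equation}
Finally, $H^{[r]}\subset S^{mr}$ is the set of
$(x_1,\dots,x_r,y_1,\dots,y_r)\in(S^{m-1})^r\times S^r$ such that $(x_i,y_j)\in H$ for
all $i,j$. The first lemma is a form of sifting, compare \cite{KLM} and
\cite[Theorem 3.2]{AFKLM}.

\begin{Lemma}\label{lem:sift}
If $(H,R,\gamma)$ is $t$-spread, then $|H^{[r]}|\leq(8\gamma)^{r^2}|R|^r$.
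\end{Lemma}

\begin{proof}
We may assume that $\gamma<1/8$. Let $R=A\times B$, and normalize the measures on $A$ and
$B$ so that $|A|=|B|=1$. Then \eqref{eq:spread} reads $|H\cap Q|\leq\gamma|Q|^{1-1/s}$
for rectangles $Q\subset R$, and we have to show that $|H^{[r]}|\leq(8\gamma)^{r^2}$.
Choose $x_1,\dots,x_r$ independently in $A$ according to its measure, and put $B_0=B$
and $B_i=\{y\in B_{i-1}:(x_i,y)\in H\}$. Then $|H^{[r]}|=\E|B_r|^r$.

Call step $i$ \emph{bad} if $|B_{i-1}|\geq2^{-tr}$ and $|B_i|>2\gamma|B_{i-1}|$. Given
$x_1,\dots,x_{i-1}$, let $A'$ be the set of those $x_i$ for which step $i$ is bad, and
let $Q=A'\times B_{i-1}$. We have $2\gamma|Q|\leq|H\cap Q|\leq\gamma|Q|^{1-1/s}$, so
$|Q|\leq2^{-s}$. Hence the conditional probability of a bad step is
$|A'|\leq2^{tr-s}\leq2^{-t^5}$.

Suppose that $|B_r|>(4\gamma)^r$ and that there are $\ell$ bad steps. All the $B_i$ then
have measure at least $2^{-tr}$, so $(4\gamma)^r<(2\gamma)^{r-\ell}$. This gives
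$2^r<2^{t\ell}$, that is, $\ell>t^2$. The probability of at least $t^2$ bad steps is at
most $2^r2^{-t^7}\leq2^r\gamma^{r^2}$. Therefore
$\E|B_r|^r\leq(4\gamma)^{r^2}+2^r\gamma^{r^2}\leq(8\gamma)^{r^2}$.
\end{proof}

The second lemma is a variant of \cite[Theorem 3.3]{AFKLM}. It will be important that
the decomposition also approximates the set in cut norm.

\begin{Lemma}\label{lem:dec}
Let $L\geq2$ and $t\geq2L$ be integers, and let $G\subset S^m$ satisfy
$|G|\leq\delta:=2^{-L}$. There are at most $N_t$ triples
$(H_\alpha,R_\alpha,\gamma_\alpha)$, all $t$-spread and with $\gamma_\alpha\leq2$, such
that the $H_\alpha$ partition $G$ and the function
$\varphi_t=\sum_\alpha\gamma_\alpha\ind{R_\alpha}$ satisfies
\begin{equation}\label{eq:phi}
 \int\varphi_t\leq2\delta,\qquad\|\varphi_t-\ind G\|_\square\leq C\delta t^{-5},
\end{equation}
where $C$ is an absolute constant.
\end{Lemma}

\begin{proof}
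For $G'\subset S^m$, let $[G']$ be the supremum of $|G'\cap Q|/|Q|^{1-1/s}$ over
rectangles of positive measure. Start with $G'=G$. As long as $[G']>2^{-t}$, choose a
rectangle $R$ of positive measure with $|G'\cap R|\geq(1-1/s)[G']\,|R|^{1-1/s}$, put
\[
 H=G'\cap R,\qquad\gamma=[G']\,|R|^{-1/s},
\]
and remove $H$ from $G'$. Then \eqref{eq:spread} holds, $\gamma\geq2^{-t}$, and
$(1-1/s)\gamma|R|\leq|H|\leq|R|$. In particular $\gamma\leq2$. Moreover,
$|H|^{1/s}\geq|H|/|R|^{1-1/s}\geq(1-1/s)2^{-t}$, so that
$|R|\geq|H|\geq2^{-2t^6-2}\geq1/N_t$. Since $|G|\leq1/4$, the procedure stops after at
most $2^{2t^6}$ steps. We then add the triple $(G',S^m,2^{-t})$, which is $t$-spread as
well.

Since $2^{-t}\leq\delta2^{-t/2}$, we have
\begin{equation}\label{eq:mass}
 \int\varphi_t-|G|\leq\frac{|G|}{s-1}+2^{-t}\leq\delta\Big(\frac1{s-1}+2^{-t/2}\Big),
\end{equation}
which gives the first part of \eqref{eq:phi}. Let $Q$ be a rectangle. Applying
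\eqref{eq:spread} to $Q\cap R_\alpha$ and using the inequality between the means, we get
$|H_\alpha\cap Q|\leq\gamma_\alpha(|Q\cap R_\alpha|+|R_\alpha|/s)$. Summation over
$\alpha$ yields $\int_Q(\ind G-\varphi_t)\leq2\delta/s$. As $S^m\setminus Q$ is a
disjoint union of two rectangles, we also have
$\int_Q(\varphi_t-\ind G)\leq\int\varphi_t-|G|+4\delta/s$, and we conclude by
\eqref{eq:mass}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:max}}
We argue by induction on $m$, for all $q$ at once. Constants $C$ depend only on $m$, $q$
and $K$.

Let $m=1$ and $n=2^L$. Grouping the $q$-tuples of indices according to their number $j$
of distinct entries, we obtain from \eqref{D}
\[
 \E\,\mu_L(G)^q\leq K^{q^2}\sum_{j=1}^qj^qn^{j-q}|G|^j\leq K^{q^2}q^q(|G|+1/n)^q .
\]
For $k\geq L$, the variable $\mu_k(G)$ is an ergodic average of the stationary sequence
of means of $\ind G(X_i)$ over consecutive blocks of length $n$. Wiener's dominated
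ergodic theorem gives $\|\sup_{k\geq L}\mu_k(G)\|_q\leq2\|\mu_L(G)\|_q$. So we can take
$a_1=1$.

Now let $m\geq2$, $b=a_{m-1}$ and $a_m=m+20b$. It suffices to show that the left hand
side of \eqref{eq:max} is at most $C\delta$ when $|G|\leq\delta:=2^{-L}$ and $L\geq q$.
Indeed, in the general case let $L'\geq0$ be the largest integer with $L'\leq L$ and
$|G|\leq2^{-L'}$, so that $2^{-L'}\leq2(|G|+2^{-L})$. If $L'\geq q$ we use the special
case with $L'$, and otherwise we use $\mu_k^m(G)\leq1\leq2^q2^{-L'}$.

Put $t_0=2L$, and apply Lemma~\ref{lem:dec} for each $t\geq t_0$. Define
\[
 k_{t_0}=L^{a_m},\qquad k_t=m(3N_t)^b\quad(t>t_0).
\]
Note that $k_t\geq mt^{10b}$ for all $t\geq t_0$. The $t$-th decomposition will be used
for $k_t\leq k<k_{t+1}$. The proof has three steps. We first dominate $\mu_k^m(G)$ in
terms of $\mu_k^m(\varphi_t)$, then we compare $\varphi_t$ with $\varphi_{t-1}$, and
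finally we sum over $t$.

\smallskip
\emph{First step.} Let $(H,R,\gamma)$ be a triple of the $t$-th decomposition, let
$k\geq k_t$, and put $\Gamma=\mu_k^{mr}(H^{[r]})$. For probability measures $\rho$ on
$S^{m-1}$ and $\mu$ on $S$, two applications of Jensen's inequality give
$(\rho^r\otimes\mu^r)(H^{[r]})\geq(\rho\otimes\mu)(H)^{r^2}$. We use this with
$\mu_k^{m-1}$ and $\mu_k$ conditioned on the two sides of $R$, the case $\mu_k^m(R)=0$
being trivial. We obtain
\begin{equation}\label{eq:holder}
 \mu_k^m(H)\leq\Gamma^{1/r^2}\mu_k^m(R)^{1-1/r}
 \leq Z_{t,H,k}\,\gamma\big(|R|+\mu_k^m(R)\big),
 \qquad Z_{t,H,k}:=\frac{\Gamma^{1/r^2}}{\gamma|R|^{1/r}} .
\end{equation}
The variable $\Gamma$ is an average over $mr$-tuples of indices. Since $k\geq mt^{10}$,
the proportion of tuples with a repeated index is at most
\[
 (mr)^22^{-k}\leq2^{-4t^9}\leq2^{-tr^2}N_t^{-r}\leq\gamma^{r^2}|R|^r .
\]
For the other tuples we use \eqref{D} and Lemma~\ref{lem:sift}. This gives
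\begin{equation}\label{eq:Zmoment}
 \E Z_{t,H,k}^{r^2}\leq(8K^{m^2})^{r^2}+1\leq(16K^{m^2})^{r^2}.
\end{equation}
Let $Z$ be the supremum of $Z_{t,H,k}$ over all $t\geq t_0$, all triples of the $t$-th
decomposition and all $k_t\leq k<k_{t+1}$. For a given $t$, there are at most
$N_tk_{t+1}\leq C^{t^6}$ such variables. As $r^2=t^6$, Markov's inequality and
\eqref{eq:Zmoment} show that there is a constant $C_0=C_0(m,K)$ with
\[
 \PP(Z>x)\leq\sum_{t\geq t_0}(C_0/x)^{t^6}\leq2(C_0/x)^{2q+1}\qquad(x\geq2C_0).
\]
Here we used $t_0\geq2q$. Hence $\|Z\|_{2q}\leq C$. Summing \eqref{eq:holder} over the
triples, we get
\begin{equation}\label{eq:step1}
 \mu_k^m(G)\leq Z\big(2\delta+\mu_k^m(\varphi_t)\big)\qquad(t\geq t_0,\ k_t\leq k<k_{t+1}).
\end{equation}

\smallskip
\emph{Second step.} Fix $t>t_0$, and write $N=N_t$ and $\psi=\varphi_t-\varphi_{t-1}$.
We claim that
\begin{equation}\label{eq:step2}
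 \Delta_t:=\sup_{k\geq k_t}|\mu_k^m(\psi)|\quad\text{satisfies}\quad
 \|\Delta_t\|_{2q}\leq C\delta t^{-2}.
\end{equation}
By Lemma~\ref{lem:dec}, $|\psi|\leq2N$, $\int|\psi|\leq4\delta$ and
$\|\psi\|_\square\leq C\delta t^{-5}$. The sides of the rectangles which occur in
$\varphi_t$ and $\varphi_{t-1}$ generate partitions $\mathcal A$ of $S^{m-1}$ and
$\mathcal B$ of $S$, each with at most $4^N$ atoms. On a product $A\times B$ of atoms,
$\psi$ has a constant value $\psi_{AB}$, and
\begin{equation}\label{eq:atoms}
 \mu_k^m(\psi)=\sum_{A\in\mathcal A}\sum_{B\in\mathcal B}\psi_{AB}\,\mu_k^{m-1}(A)\,\mu_k(B).
\end{equation}
Let $Y_A=\sup_{k\geq k_t}\mu_k^{m-1}(A)$ and $Y_B=\sup_{k\geq k_t}\mu_k(B)$. The
induction hypothesis and the case $m=1$, both with $3N$ in place of $L$, give
\[
 \|Y_A\|_{8q}\leq C(|A|+8^{-N}),\qquad\|Y_B\|_{8q}\leq C(|B|+8^{-N}).
\]
Call an atom \emph{small} if its measure is less than $8^{-N}$. For the other atoms, put
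$w_A=Y_A/|A|$ and $w_B=Y_B/|B|$. These variables have $L^{8q}$ norm at most $C$. We split
\eqref{eq:atoms} into three parts, and bound each of them uniformly in $k\geq k_t$.

The terms in which $A$ or $B$ is small contribute at most $2N$ times the sum of the
variables $Y_A$ and $Y_B$ over the small atoms. The $L^{2q}$ norm of this bound is at
most $CN2^{-N}\leq C2^{-t}\leq C\delta t^{-2}$.

The terms in which neither atom is small, $w_A\leq t$ and $w_B\leq t$ add up to
$t^2\int\psi\,(u\otimes v)$. Here $u$ equals $\mu_k^{m-1}(A)/(t|A|)$ on the atoms $A$ in
question and vanishes elsewhere, and $v$ is defined in the same way. Since
$0\leq u,v\leq1$, inequality \eqref{eq:cut} bounds this part by $C\delta t^{-3}$.

In the remaining terms we have $w_A^2+w_B^2\geq t^2$. They contribute at most
\[
 t^{-2}\sum_{A,B\text{ not small}}|\psi_{AB}|\,|A|\,|B|\,w_Aw_B(w_A^2+w_B^2).
\]
By the inequalities of Minkowski and H\"older, the $L^{2q}$ norm of this sum is at most
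$Ct^{-2}\int|\psi|\leq C\delta t^{-2}$. This proves \eqref{eq:step2}.

\smallskip
\emph{Third step.} The rectangles $R_\alpha=A_\alpha\times B_\alpha$ in $\varphi_{t_0}$
satisfy $|A_\alpha|,|B_\alpha|\geq2^{-3t_0^6}$, and $k_{t_0}\geq(3t_0^6)^b$. We apply the
induction hypothesis and the case $m=1$ with $3t_0^6$ in place of $L$ and $4q$ in place
of $q$. Together with H\"older's inequality, they show that
$\Delta_{t_0}:=\sup_{k\geq k_{t_0}}\mu_k^m(\varphi_{t_0})$ satisfies
\[
 \|\Delta_{t_0}\|_{2q}\leq C\sum_\alpha\gamma_\alpha|A_\alpha|\,|B_\alpha|\leq C\delta .
\]
Each $k\geq k_{t_0}$ satisfies $k_t\leq k<k_{t+1}$ for some $t\geq t_0$, and then
$\mu_k^m(\varphi_t)\leq\Delta_{t_0}+\dots+\Delta_t$. By \eqref{eq:step1} and
\eqref{eq:step2},
\[
 \Big\|\sup_{k\geq k_{t_0}}\mu_k^m(G)\Big\|_q
 \leq\|Z\|_{2q}\Big(2\delta+\sum_{t\geq t_0}\|\Delta_t\|_{2q}\Big)\leq C\delta .
 \eqno\square
\]

\subsection{Proof of Theorem~\ref{thm:main}}
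For $g\geq0$ and $k\geq1$, let $W_k(g)=2^{-km}\sum g(X_{i_1},\dots,X_{i_m})$, where the
sum is over $m$-tuples of distinct indices in $\{1,\dots,2^k\}$. Since
$\binom nm\geq(n/m)^m$,
\begin{equation}\label{eq:UW}
 U_n(g)\leq(2m)^mW_k(g)\leq(2m)^m\mu_k^m(g)\qquad(n\geq m,\ 2^{k-1}<n\leq2^k).
\end{equation}
For unbounded kernels we must also control the values of $k$ which
Proposition~\ref{prop:max} leaves out. We do this with a truncation of the type used by
Lata\l a and Zinn \cite{LZ} for independent data.

\begin{Lemma}\label{lem:short}
Assume \eqref{D}. Let $0<\eta\leq1$, and let $g\geq0$ satisfy $\int g\leq\eta^2$. For all
integers $q,J\geq1$ and all $x>0$,
\[
 \PP\Big(\max_{1\leq k\leq J}W_k(g)>x\Big)
 \leq2^{m+1}K^{m^2}\eta+J\big(K^{m^2q}(1+mq)^m\eta/x\big)^q .
\]
\end{Lemma}

\begin{proof}
For $I\subset\{1,\dots,m\}$, let $g_I$ be obtained from $g$ by integrating the variables
outside $I$ with respect to $\nu$. Let
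$g^{(k)}=g\prod_{I\neq\emptyset}\ind{\{g_I\leq\eta2^{k\#I}\}}$. By \eqref{D},
\[
 \sum_{k\geq1}\PP\big(W_k(g)\neq W_k(g^{(k)})\big)
 \leq K^{m^2}\sum_{I\neq\emptyset}\sum_{k\geq1}2^{k\#I}\big|\{g_I>\eta2^{k\#I}\}\big|
 \leq2^{m+1}K^{m^2}\eta^{-1}\int g .
\]
Fix $k$ and let $n=2^k$. Each term in the expansion of $W_k(g^{(k)})^q$ is non-negative
and involves at most $mq$ observations. Hence
$\E W_k(g^{(k)})^q\leq K^{m^2q^2}\E'W_k(g^{(k)})^q$, where under $\E'$ the $X_i$ are
independent with law $\nu$.

Fix the first $q-1$ tuples in this expansion, and let $D$ be the set of indices that they
use. At most $(mq)^{\#I}n^{m-\#I}$ choices of the last tuple have their entries in $D$
exactly at the positions in $I$. For each of them, the conditional expectation of the
last factor given $(X_i)_{i\in D}$ is at most $\eta n^{\#I}$. This follows from the
truncation if $I\neq\emptyset$, and from $\int g\leq\eta$ if $I=\emptyset$. Summing over
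$I$ and iterating, we get $\E'W_k(g^{(k)})^q\leq(\eta(1+mq)^m)^q$. Markov's inequality
finishes the proof.
\end{proof}

Write $a=a_m$. Applying Proposition~\ref{prop:max} with $q=2$ to the level sets of a
function $0\leq g\leq M$, we obtain
\begin{equation}\label{eq:layer}
 \E\sup_{k\geq L^a}\mu_k^m(g)\leq C\Big(\int g+M2^{-L}\Big).
\end{equation}
Letting $L\to\infty$ and using \eqref{eq:UW} gives $\E\limsup_nU_n(g)\leq C\int g$ for
bounded $g\geq0$. Also, $F\leq K\nu$. If $h$ is bounded and $h'$ is simple,
Lemma~\ref{lem:simple} therefore yields
\[
 \E\limsup_n|U_n(h)-\theta(h)|\leq(C+K^m)\int|h-h'| .
\]
Simple kernels are dense in $L^1(\nu^m)$, so almost sure convergence holds for bounded
$h$.

Now set $\beta=2a+m^2+1$ and $c_m=5\beta$, and let $h$ satisfy \eqref{eq:moment}. For
$j\geq1$ define
\[
 h_j=|h|\,\ind{\{2^{2^{j-1}}<|h|\leq2^{2^j}\}},\qquad z_j=\sqrt{j\log K},\qquad
 \eta_j=e^{-\beta z_j},\qquad J_j=2^{a(j+1)} .
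\]
For $j\geq3$ we have $\log\log(e+|h|)\geq j/4$ on $\{h_j>0\}$. Hence
$\int h_j=O(e^{-c_mz_j/2})$, and $\int h_j\leq\eta_j^2$ for large $j$. By
\eqref{eq:layer} with $L=2^{j+1}$,
\begin{equation}\label{eq:long}
 \sum_j\E\sup_{k\geq J_j}W_k(h_j)\leq C\sum_j\Big(\int h_j+2^{-2^j}\Big)<\infty .
\end{equation}
Next, apply Lemma~\ref{lem:short} with $x=j^{-2}$ and $q=\lceil\sqrt{j/\log K}\,\rceil$.
We have $J_j^{1/q}\leq e^{2az_j}$ and $K^{m^2q}\leq K^{m^2}e^{m^2z_j}$. So, for large
$j$,
\[
 \PP\Big(\max_{k\leq J_j}W_k(h_j)>j^{-2}\Big)
 \leq C\eta_j+\big(K^{m^2}(1+mq)^mj^2e^{-z_j}\big)^q\leq C\eta_j+e^{-z_j/2},
\]
which is summable. The Borel--Cantelli lemma, \eqref{eq:long} and \eqref{eq:UW} now show
that $\sum_j\sup_nU_n(h_j)<\infty$ almost surely. Consequently
$\sup_nU_n(|h|\ind{\{|h|>M\}})\to0$ almost surely as $M\to\infty$. Since $h$ is
$F^m$-integrable, almost sure convergence follows from the bounded case. Convergence in
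$L^1$ follows from the bounded case and the inequality
$\E|U_n(g)|\leq K^{m^2}\int|g|$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
Let $S_0\subset S$ have finite measure. Put $X_i'=X_i$ if $X_i\in S_0$, and $X_i'=*$, an
additional point, otherwise. Splitting an event according to the coordinates which equal
$*$, we see that the $r$-dimensional laws of $(X_i')$ are bounded by
$K^{r^2}(\nu|_{S_0}+\delta_*)^r$. After normalization, this is \eqref{D} with the constant
$K(1+\nu(S_0))$. So Theorem~\ref{thm:main} gives almost sure convergence for
$h\ind{S_0^m}$. Moreover,
\[
 |U_n(h)-U_n(h\ind{S_0^m})|\leq\sup|h|\cdot\frac mn\sum_{i\leq n}\ind{S\setminus S_0}(X_i)
 \longrightarrow m\,F(S\setminus S_0)\sup|h|
\]
almost surely. It remains to let $S_0$ increase to $S$ along a sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
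The sequence is ergodic because its spectral measure has no atoms \cite{Mar}. Let
$\sigma$ be normalized Lebesgue measure on the unit circle. Nazarov's version of Tur\'an's
lemma \cite{Naz} states that there is an absolute constant $C_1$ such that
\[
 \sum_{j=1}^r|v_j|\leq\big(C_1/\sigma(E)\big)^{r-1}\sup_E|P|
\]
for every $P(z)=\sum_{j=1}^rv_jz^{i_j}$ with distinct integer exponents and every $E$ with
$\sigma(E)>0$. Choose $\eta>0$ and a set $E$ of positive measure on which the density of
the absolutely continuous part is at least $\eta$. For real $v_j$, the variance $V$ of
$\sum_jv_jX_{i_j}$ is at least $\eta\int_E|P|^2d\sigma$. Hence
$|P|^2\leq2V/(\eta\sigma(E))$ on a set of measure at least $\sigma(E)/2$, and Nazarov's
inequality gives $\sum_jv_j^2\leq C_2^rV$, where $C_2\geq1$ depends only on the spectral
measure. The eigenvalues of the covariance matrix of $(X_{i_1},\dots,X_{i_r})$ thus lie in
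$[C_2^{-r},r]$. The density of this vector is therefore at most
\[
 (2\pi)^{-r/2}C_2^{r^2/2}\prod_{j=1}^re^{-x_j^2/(2r)}
 \leq(eC_2)^{r^2/2}\prod_{j=1}^r\tfrac12e^{-|x_j|}.
\]
So \eqref{D} holds with $\nu(dx)=\frac12e^{-|x|}dx$, and Theorem~\ref{thm:main} applies.
\end{proof}

Quadratic growth of the exponent does occur in this class. If the spectral measure is
carried by an arc $\{|1-z|\leq\rho\}$ with $\rho<1$, then the polynomial $(1-z)^j$ shows
that the conditional variance of $X_{j+1}$ given $X_1,\dots,X_j$ is at most $\rho^{2j}$.
The sequence is then deterministic, and the density of $(X_1,\dots,X_r)$ at the origin is
at least $(2\pi)^{-r/2}\rho^{-r(r-1)/2}$.

\section{A necessary and sufficient condition for convergence in $L^1$}\label{sec:L1}

Convergence in the mean depends only on the probability measures
$\pi_n(G)=\E U_n(\ind G)$ on $S^m$, which are averages of $m$-dimensional distributions.
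In this section \eqref{D} is not assumed.

\begin{Theorem}\label{thm:L1}
For a stationary ergodic sequence and $m\geq2$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $U_n(h)\to\theta(h)$ in $L^1$ for every bounded $h\colon S^m\to\R$;
\item the sequence $(\pi_n(G))_n$ converges for every $G\subset S^m$;
\item $\lim_{j}\limsup_n\pi_n(G_j)=0$ whenever $G_j$ decreases to the empty set.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii). A setwise limit of probability measures is countably additive
by Nikodym's convergence theorem, so (ii) implies (iii).

Assume (iii). The limit of $\pi_n$ along a free ultrafilter is finitely additive, and it
is countably additive by (iii). It agrees with $F^m$ on product sets by
Lemma~\ref{lem:simple}, so it equals $F^m$. As the ultrafilter is arbitrary,
$\pi_n(G)\to F^m(G)$ for all $G$. Hence $\E U_n(g)\to\theta(g)$ for all bounded $g$. For
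bounded $h$ and simple $h'$, it follows that
$\limsup_n\E|U_n(h)-\theta(h)|\leq2\theta(|h-h'|)$. Simple kernels are dense in
$L^1(F^m)$, which gives (i).
\end{proof}

\begin{Corollary}\label{cor:L1}
Let $(X_i)_{i\geq1}$ be stationary and ergodic, and let the family
$\{h(X_{i_1},\dots,X_{i_m}):i_1<\dots<i_m\}$ be uniformly integrable. Suppose that
condition \textup{(iii)} holds, or that $S$ is a separable metric space with its Borel
$\sigma$-field and $h$ is $F^m$-almost everywhere continuous. Then $h$ is $F^m$-integrable
and $U_n(h)\to\theta(h)$ in $L^1$.
\end{Corollary}

\begin{proof}
Let $h_M=\max(-M,\min(h,M))$. We claim that \eqref{eq:goal} holds in $L^1$ for $h_M$ and
for $|h_M|$. In the first case this is Theorem~\ref{thm:L1}. In the second case, take a
countable base of $S$ which is closed under finite intersections. By
Lemma~\ref{lem:simple}, the random measures $G\mapsto U_n(\ind G)$ almost surely converge
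to $F^m$ on all products of sets of this base. Hence they converge weakly
\cite[Theorem 2.2]{Bil}, and the claim follows from the portmanteau theorem and dominated
convergence.

The claim gives $\theta(|h_M|)\leq\sup_n\E U_n(|h|)<\infty$, so $h$ is $F^m$-integrable.
By uniform integrability, $\sup_n\E|U_n(h-h_M)|\to0$ as $M\to\infty$.
\end{proof}

If $S=\R^d$ and the $m$-dimensional Lebesgue densities are bounded in $L^q$ for some
$1<q\leq\infty$, then
$\pi_n(G)\leq mF(S\setminus B)+C\operatorname{Leb}(G\cap B^m)^{1-1/q}$ for every ball
$B$, and (iii) follows. So Corollary~\ref{cor:L1} contains both cases of
\cite[Theorem 3.1]{DGV}, as well as \cite[Theorem 1.4]{Gir} for ergodic sequences and
$L^1$ convergence.

\section{Examples of failure of almost sure convergence}\label{sec:ex}

We give two examples with $m=2$, one for each hypothesis of Theorem~\ref{thm:main}. They
extend to every order, because the kernel $\binom m2^{-1}\sum_{i<j}h(x_i,x_j)$ has the
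same $U$-statistic as $h$. In both examples, we force the pairs $(X_i,X_j)$ to fall in a
small set along the edges of a random graph. The length of the edges is chosen among very
many scales, so that a fixed finite set of indices rarely contains an edge.

By a \emph{factor} we mean a measurable function of an i.i.d.\ sequence indexed by $\Z$
which commutes with the shift. Factors are stationary and ergodic.

\begin{Lemma}\label{lem:plant}
Let $\mathcal E$ be a random graph on $\Z$ which is a factor and whose edges have length
at most $N$. Let $e(D)$ be its number of edges inside $D\subset\Z$. Let
$\delta,\eps\in(0,1)$ and $n\geq1$. There are an atomless standard probability space
$(S,\nu)$, a symmetric set $G\subset S^2$ with $\nu^2(G)=\delta$, and an $S$-valued
factor $(X_i)$, defined jointly with $\mathcal E$, such that:
\begin{enumerate}[label=(\alph*)]
\item for finite $D$, the law of $(X_i)_{i\in D}$ is bounded by
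$\E[\delta^{-e(D)}]\,\nu^D$;
\item with probability at least $1-\eps$, we have $(X_i,X_j)\in G$ for all edges
$\{i,j\}\subset[1,n]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $S=\{1,\dots,P\}\times[0,1)^P$ with the uniform measure $\nu$, and let $G$ be the set
of pairs $((p,u),(p',u'))$ such that $u(p')+u'(p)\in[0,\delta)$ modulo $1$. Take
$(p_i,u_i)_{i\in\Z}$ i.i.d.\ with law $\nu$, independent of the sequence which generates
$\mathcal E$. Call $i$ \emph{good} if $p_i\neq p_j$ whenever $0<|i-j|\leq2N$. For each edge
$\{i,j\}$ with $i<j$ and both endpoints good, replace $u_j(p_i)$ by
$\delta u_j(p_i)-u_i(p_j)$ modulo $1$. Let $X_i$ be the pair $(p_i,u_i)$ after these
replacements.

Each such edge uses the two coordinates $u_i(p_j)$ and $u_j(p_i)$. Different edges use
different coordinates, because two good neighbours of a vertex have different labels $p$.
Condition on $\mathcal E$ and on the labels. The pairs of coordinates attached to these
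edges and all the unused coordinates are then independent. Each pair has uniform marginals
and a joint density bounded by $1/\delta$, and each unused coordinate is uniform. Hence
the coordinates at the sites of $D$ have conditional density at most $\delta^{-e(D)}$.
Since the labels are independent of $\mathcal E$, this gives (a). Property (b) holds for
large $P$, because all of $1,\dots,n$ are then good with probability at least $1-\eps$.
\end{proof}

We choose the scales in the following way. Given a finite set $\mathcal J$, let
$(\zeta_i)_{i\in\Z}$ be i.i.d.\ and uniform on $\mathcal J$. Mark the integers
independently with a small positive probability, and let $\kappa_j$ be the value of
$\zeta$ at the last marked site not exceeding $j$. Then $(\kappa_j)$ is a factor, and each
$\kappa_j$ is uniform on $\mathcal J$. If the marks are rare enough, $\kappa$ is constant
on a prescribed interval with probability as close to $1$ as we wish.

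In each example, Lemma~\ref{lem:plant} is applied independently for a sequence of values
of an index $l$. This gives spaces $(S_l,\nu_l)$, sets $G_l$, and sequences $(X_i^{(l)})$
whose $r$-dimensional laws are bounded by $M_{l,r}\nu_l^r$, say. The sequence
$X_i=(X_i^{(l)})_l$ is again a factor. Its marginal is $\nu=\bigotimes_l\nu_l$, by (a) for
singletons, and its $r$-dimensional laws are bounded by $(\prod_lM_{l,r})\nu^r$. We
identify the product space with $[0,1]$ and $\nu$ with Lebesgue measure by a Borel
isomorphism, and regard each $G_l$ as a subset of $[0,1]^2$.

\subsection{Example 1: faster growth of the densities}

\begin{Proposition}\label{prop:ex1}
Let $(M_r)_{r\geq2}$ be numbers larger than $1$ with $r^{-2}\log M_r\to\infty$. There are
a stationary ergodic sequence, uniformly distributed on $[0,1]$, whose $r$-dimensional
densities are bounded by $M_r$ for all $r\geq2$, and a symmetric kernel
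$h\colon[0,1]^2\to\{0,1\}$ with $\theta(h)\leq1/2$, such that $\limsup_nU_n(h)=1$ almost
surely.
\end{Proposition}

This sequence satisfies (A.2), so $U_n(h)\to\theta(h)$ in $L^1$. In particular, $U_n(h)$
diverges almost surely.

\begin{proof}
Fix $l\geq1$. Let $\delta=2^{-l-1}$, $\mathcal J=\{1,\dots,J\}$ and $n_k=(l+1)^k$. Join
$i<j$ if $n_{\kappa_j-1}<j-i\leq n_{\kappa_j}$. A given pair is an edge with probability
at most $1/J$. Hence, if $D$ has $r$ elements,
\[
 \E\,\delta^{-e(D)}\leq M_{l,r}:=\min\big\{\delta^{-r^2},\,1+r^2\delta^{-r^2}/J\big\}.
\]
The first term of the minimum is at most $M_r^{2^{-l}}$ for all but finitely many $r$. We
choose $J$ so large that the second term is at most $M_r^{2^{-l}}$ for the remaining
$r\geq2$. Then $\prod_lM_{l,r}\leq M_r$.

Make $\kappa$ constant on $[1,n_J]$ with probability at least $1-2^{-l}$, and apply
Lemma~\ref{lem:plant} with $N=n=n_J$ and $\eps=2^{-l}$. Let $h$ be the indicator of
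$\bigcup_lG_l$, so that $\theta(h)\leq1/2$. With probability at least $1-2^{1-l}$, there
is a $k\geq1$ such that $h(X_i,X_j)=1$ whenever $1\leq i<j\leq n_k$ and $j-i>n_{k-1}$. In
this case $n_k>l$ and
\[
 U_{n_k}(h)\geq1-\frac{2n_{k-1}}{n_k-1}\geq1-\frac2l .
\]
By the Borel--Cantelli lemma, almost surely this happens for all large $l$.
\end{proof}

\subsection{Example 2: a smaller constant in the moment condition}

\begin{Proposition}\label{prop:ex2}
For every $K>1$ there are a stationary ergodic sequence, uniformly distributed on $[0,1]$
and satisfying \eqref{D} with $\nu$ equal to Lebesgue measure, and a symmetric kernel
$h\geq0$ such that
\[
 \int h\exp\Big(\tfrac14\sqrt{\log K\,\log\log(e+h)}\Big)\,d\nu^2<\infty
 \qquad\text{and}\qquad\limsup_nU_n(h)=\infty\ \text{ almost surely.}
\]
\end{Proposition}

\begin{proof}
Let $b=10/\log K$, and let $l_0$ be large in terms of $b$. For $l\geq l_0$ put
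\[
 \lambda=2^l,\qquad J=\lceil e^{b\lambda^2}\rceil,\qquad N=N_l=8^J,\qquad
 \delta=e^{-\lambda}/N,\qquad\mathcal J=\{2J+1,\dots,3J\}.
\]
Let $(\xi_j)$ be i.i.d., uniform on $\{1,\dots,N\}$ and independent of $\kappa$. Join $j$
to $j-\xi_j$ if $2^{\kappa_j-1}<\xi_j\leq2^{\kappa_j}$. Make $\kappa$ constant on $[1,2N]$
with probability at least $1-2^{-l}$, and apply Lemma~\ref{lem:plant} with $n=2N$ and
$\eps=2^{-l}$.

We first check \eqref{D}. Let $D$ have $r$ elements. Given $\kappa$, the variable $e(D)$
is a sum of $r$ independent indicators, each with mean at most $r/N$. Thus
$\E[\delta^{-e(D)}\mid\kappa]\leq(1+re^\lambda)^r\leq(2r)^re^{r\lambda}$. Also, $e(D)=0$
unless $2^{\kappa_j-1}<j-i\leq2^{\kappa_j}$ for some $i<j$ in $D$. This event depends only
on $\kappa$ and has probability at most $r^2/J$. So we can take
\[
 M_{l,r}=\min\big\{(2r)^re^{r\lambda},\,1+r^2(2r)^re^{r\lambda-b\lambda^2}\big\}.
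\]
If $\lambda\geq4r/b$, then both $e^{r\lambda}$ and $r^2(2r)^r$ are at most
$e^{b\lambda^2/4}$, provided that $l_0$ is large. Hence
$\log M_{l,r}\leq e^{-b\lambda^2/2}$, and these $l$ contribute at most $1/b$ to
$\sum_l\log M_{l,r}$. Values of $l$ with $\lambda<4r/b$ exist only if $r>b2^{l_0}/4$. For
large $l_0$, they contribute at most
\[
 8r^2/b+r\log(2r)\log_2(4r/b)\leq9r^2/b .
\]
Altogether, $\prod_lM_{l,r}\leq e^{10r^2/b}=K^{r^2}$.

Let $h=\sup_l lN_l\ind{G_l}$. Almost every point lies in only finitely many $G_l$, and we
set $h=0$ on the exceptional set, which the pairs $(X_i,X_j)$, $i<j$, almost surely avoid.
Since $\log\log(e+lN_l)=b\lambda^2+O(1)$, the integral in the statement is bounded by a
constant times
\[
 \sum_{l\geq l_0}l\exp\big(-(1-\sqrt{10}/4)\,2^l\big)<\infty .
\]

Finally, condition on $\kappa$ and suppose that it equals $k$ on $[1,2N]$. The number of
$j\in(2^k,2^{k+1}]$ which are joined to a smaller index is binomial with mean
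$2^{2k-1}/N\geq2^{J+1}$, and all these edges lie in $[1,2^{k+1}]$. By Chebyshev's
inequality, there are at least $2^{2k-2}/N$ of them with probability at least $1-2^{1-J}$.
If property (b) of Lemma~\ref{lem:plant} holds as well, then
\[
 U_{2^{k+1}}(h)\geq lN\cdot\frac{2^{2k-2}}N\cdot2^{-2k-1}=\frac l8 .
\]
The exceptional probabilities are summable in $l$. By the Borel--Cantelli lemma,
$\limsup_nU_n(h)=\infty$ almost surely.
\end{proof}

\end{document}
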